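# SIZE VERSUS NUMBER OF SUBPROBLEMS IN GEOFFRION'S REDUCTION PROCEDURE

Claude

*Autonomous unpublished manuscript*

## Nearly tight bounds for deterministic value-based rules

## ABSTRACT

Geoffrion's procedure solves a concave program with $n$ variables and $m$ constraints through a sequence of subproblems. Each is obtained from the last by deleting the slack constraints and adding others, at least one of them violated. We ask how many subproblems are needed if none may have more than $s$ constraints and the additions are chosen by a deterministic value-based rule. Such a rule sees the current solution and the function values at all solutions so far, but does not retain the earlier solutions.

Put $\sigma=\ln(m/s)$. If $n<s<m$ and $\sigma\le n$, every such rule needs $2^{\Omega(\sqrt{n\sigma})}$ subproblems on some program. If also $s\ge10^4n^5$ and $\sigma\ge1/n$, there is a rule that needs only $(n\log m)^{O(\sqrt{n\sigma})}$. Both bounds concern runs in which every subproblem has a unique solution with at most $n$ binding constraints. In particular, adding all violated constraints can take $2^{\Omega(\sqrt n)}$ subproblems, and no deterministic value-based rule has the polynomial behavior of Clarkson's randomized one.

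---

This paper concerns the choice left open in Geoffrion's reduction procedure [14]: which constraints, and how many, should be added at each step. Adding few keeps the subproblems easy. Geoffrion suggested that adding many, perhaps all the violated ones or more, should keep their number small. For deterministic rules that work from function values, we determine the worst-case trade-off up to a logarithmic factor in the exponent, under the conditions stated in the abstract. The logarithm of the number of subproblems is about $\sqrt{n\ln(m/s)}$. Thus the number is superpolynomial in $n$ even if each subproblem may contain 99 percent of the constraints.

The closest positive result is Clarkson's [8], which extends to concave programs and beyond [2,13]. It solves an expected $O(n\log m)$ subproblems of size $O(n^2)$, choosing constraints at random and observing only which are violated. Chazelle and Matoušek [7] derandomize it in fixed dimension, but need additional access to the constraints.

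On the negative side, exponential examples are known for particular pivot rules and for families of them [6,18], and for an analogue of "add all violated constraints" in parity games [10]. Lower bounds covering all rules are known for the primal active-set method [3], for deterministic algorithms on abstract optimization problems [12], and for acyclic unique sink orientations [4]. These last bounds count local steps or queries. Ours allows an exact optimization over most of the constraints at every step, in a range where a randomized rule is polynomial.

Section I describes the procedure and the class of rules. Section II proves the lower bound, and section III constructs a rule that nearly attains it. The final section discusses consequences and limitations.

## I. THE PROCEDURE AND ITS RULES

Let $X\subseteq R^n$ be compact and convex, let $f,g_1,\dots,g_m$ be continuous and concave on $X$, and let $M=\{1,\dots,m\}$. For $S\subseteq M$ consider

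$$(P_S)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i\in S.$$

The program to be solved is $(P)=(P_M)$, and we assume it is feasible. For an optimal solution $x^S$ of $(P_S)$, the binding and violated constraints are

$$E_S=\{i\in S: g_i(x^S)=0\},\qquad V_S=\{i\in M: g_i(x^S)<0\}.$$

**The Reduction Procedure** [14]

*Step 0:* Put $S=S^0$.

*Step 1:* Solve $(P_S)$. Stop if $V_S=\emptyset$.

*Step 2:* Choose a set $v\subseteq M$ that meets $V_S$. Replace $S$ by $E_S\cup v$ and go to Step 1.

Call a run *regular* if each of its subproblems has a unique optimal solution and $|E_S|\le n$. The original procedure suspends deletion when the objective fails to decrease. The following variant of Lemma 1.1 of [14] shows that this never happens on a regular run.

**Lemma 1.1:** If $x^S$ is the unique optimal solution of $(P_S)$, then it is the unique optimal solution of $(P_{E_S})$. Hence $f(x^S)$ decreases strictly along a regular run.

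*Proof:* Suppose $x'\ne x^S$ is feasible in $(P_{E_S})$ and $f(x')\ge f(x^S)$. By concavity, the points of the segment $[x^S,x']$ close to $x^S$ are feasible and optimal in $(P_S)$, contrary to uniqueness. The next subproblem includes $E_S$ and excludes $x^S$, so its value is smaller. ∎

### Choice of v

The *record* of a run lists, for each subproblem solved so far, the set $S$ and the numbers $f(x^S),g_1(x^S),\dots,g_m(x^S)$.

A *deterministic value-based rule*, or simply a *rule*, consists of a set $S^0$ and a function that determines $v$ from the record and the current point $x^S$. It may depend on $n$, $m$ and $s$, and no limit is placed on its computations. It has no other access to the program. Examples are the most violated constraint, the $k$ most violated, all of $V_S$, and deterministic schemes based on ages or violation counts.

A rule has *size* $s$ if $|S^0|\le s$, and $|E_S\cup v|\le s$ whenever $|E_S|\le n$. Throughout,

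$$n<s<m,\qquad \sigma=\ln(m/s).$$

Any rule with $|S^0|\le s$ can be *truncated* to size $s$, by replacing each oversized choice with a single violated index.

### Relation to Clarkson's Reduction

Clarkson's method samples $6n^2$ constraints according to weights, and doubles the weights of the violated constraints whenever their total is small. With ties among optimal solutions broken lexicographically, it stops after an expected $O(n\log m)$ subproblems [2,8,13]. The sampling estimate behind it remains valid when a fixed set of constraints is adjoined to the sample [13, section 4]. It can therefore serve as a randomized choice of $v$, with $E_S$ and one violated constraint adjoined. It uses only the sets $V_S$, so it differs from the rules above only in being random.

## II. A LOWER BOUND FOR EVERY RULE

**Theorem 2.1:** Let $n<s<m$ and $\sigma\le n$. For every rule of size $s$ there is a program with $n$ variables, $m$ constraints and affine objective on which the run is regular, satisfies $|V_S|\le m-s$ throughout, and contains at least
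$$2^{\sqrt{n\sigma}/20-2}$$
subproblems.

We use a resisting oracle [20]: first we invent the answers to the rule, and then we build a program that gives them. There are two difficulties. Each binding set must be small and yet meet every earlier violated set, although the rule decides which constraints are available. The whole run must also be realized in only $n$ dimensions.

Put $H=\lfloor\sqrt{n\sigma}/20\rfloor$. If $H\le1$ the asserted bound is less than one, and a one-point set $X$ with all $g_i=1$ will do. So assume $H\ge2$, and put
$$q=\lceil2H/\sigma\rceil,\qquad L=2q.$$
Since $2\le H\le n/20$,
$$4HL+4\le 16H^2/\sigma+8H+4\le n. \tag{1}$$

The following constants depend only on $H$ and $L$:
$$\bar T=2^HL,\qquad K=(2\bar T)^{4HL},\qquad \beta=KL+1,\qquad C=\beta^{H+1},$$
$$\varepsilon=1/(2KC\bar T^2),\qquad A=4KC+2.$$

Until the last step of the proof, we assume that the rule depends only on the record.

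### The Answers

The $t$-th answer is specified by sets $E_t\subseteq S$ and $V_t\subseteq M\setminus S$, where $S$ is the current index set. It reports the objective value $-A^t$ and the constraint values
$$g_{it}=\begin{cases}-1,&i\in V_t,\\ 0,&i\in E_t,\\ \varepsilon,&\text{otherwise.}\end{cases}$$
If $V_t\ne\emptyset$, the rule then chooses $v$, and the current set becomes $E_t\cup v$.

Take a complete binary tree with leaves at height $0$ and root at height $H-1$. Attach one further node, the *top*, above the root. Process the nodes in postorder: left subtree, right subtree, then the node itself.

During the *phase* of a node $u$ we build a list $c_u$ of indices. This list will replace the lists of the children of $u$, in the manner of the binary merging scheme of [5].

The *stack* of $u$ consists of the nodes that precede $u$ but whose parents do not. These are the children of $u$, together with the left siblings of $u$ and of its ancestors. There are at most $H$ of them.

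In every answer given during the phase of $u$, the set $E_t$ consists of the entries of the lists of the stack nodes and the entries placed in $c_u$ so far.

Lists are built by the following operation, applied to a nonempty set $\Gamma\subseteq M$.

> *Take from $\Gamma$:* If $\Gamma\cap S=\emptyset$, give an answer in which $V_t$ is a subset of $\Gamma$ with $\min(|\Gamma|,m-s)$ elements. The new current set then meets $\Gamma$. In either case, append to $c_u$ an element of $\Gamma$ that belongs to the current set.

Define
$$\gamma_j=e^{-\sigma(1-j/H)},\qquad 0\le j\le H-1,$$
so that $s/m=\gamma_0<\gamma_1<\dots<\gamma_{H-1}<1$.

**Lemma 2.1:** The phases of the nodes below the top can be conducted so that, for each node $u$ of height $h$:

(a) the list $c_u$ has at most $L$ entries, and the phase contains at most $L$ answers;

(b) every answer in the phase has $E_t\subseteq S$, $|E_t|\le n$ and $|V_t|\ge(1-\gamma_h)m$;

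(c) the completed list $c_u$ meets every $V_t$ announced in the phase of $u$ or of a descendant of $u$.

Moreover, the phase of each leaf contains an answer.

*Proof:* We argue by induction along the postorder.

An entry belongs to the current set when it is appended. It stays there as long as its list is used in forming $E_t$, because Step 2 retains $E_t$. The stack of the next node is contained in the stack of $u$ together with $u$. Thus $E_t\subseteq S$ always holds.

By (a) and (1), $|E_t|\le(H+1)L\le n$, so the current set never has more than $s$ elements. Since $m-s=(1-\gamma_0)m$, the rest of (b) holds provided that we take only from sets with $|\Gamma|\ge(1-\gamma_h)m$. Each $V_t$ announced in the phase of $u$ is met by the next current set, and we choose the appended entry in $V_t$. So $c_u$ meets all the sets announced in its own phase.

At a leaf, take once from $\Gamma=M\setminus S$. This produces one answer.

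Now let $h\ge1$. To each answer $t$ given at a proper descendant of $u$, of height $j$ say, assign the ratio $\rho_t=\gamma_j/\gamma_h$. Then
$$\rho_t^{\,q}\le e^{-2(h-j)}\le6^{-(h-j)}.$$
Call $t$ *uncovered* if the present list $c_u$ misses $V_t$. When the list has $r\le q$ entries, put
$$\Theta_r=\sum_{t\text{ uncovered}}\rho_t^{\,q-r}.$$
This is a potential of the Erdős–Selfridge type [9]. There are $2^d$ descendants of height $h-d$, so
$$\Theta_0\le\sum_{d\ge1}2^dL\,6^{-d}=L/2=q.$$

Let $r<q$. A uniformly random index of $M$ lies outside $V_t$ with probability at most $\gamma_j=\gamma_h\rho_t$. If we appended it, the expected value of $\Theta_{r+1}$ would be at most $\gamma_h\Theta_r$. By Markov's inequality, the set $\Gamma$ of indices that would give $\Theta_{r+1}\le\Theta_r$ has at least $(1-\gamma_h)m$ elements. Take from this $\Gamma$.

After $q$ such operations the number of uncovered answers is $\Theta_q\le q$. For each of them, take from $\Gamma=V_t$, which is large enough because $\gamma_j<\gamma_h$. The list now has at most $2q=L$ entries and satisfies (c). ∎

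In the phase of the top, whose list is empty, give one last answer with $V_t=\emptyset$. The total number $T$ of answers satisfies
$$2^{H-1}\le T\le\bar T. \tag{2}$$

### The Program

Give the entries of all the lists distinct integer *labels* in $\{1,\dots,\bar T\}$. Let $i(\lambda)\in M$ be the index carrying the label $\lambda$. An index that occurs several times has several labels.

Suppose answer $t$ is given in the phase of $u$. Call a label *relevant to $t$* if it belongs to the completed list of $u$, of an ancestor of $u$, or of a stack node of $u$. At most $2HL$ labels are relevant. Using the polynomial device familiar from neighborly polytopes [11], define
$$Q_t(\xi)=\prod_{\substack{\lambda\text{ relevant}\\ i(\lambda)\in V_t}}\bigl(4(\xi-\lambda)^2-1\bigr)\prod_{\substack{\lambda\text{ relevant}\\ i(\lambda)\notin V_t}}(\xi-\lambda)^2 .$$
This polynomial has integer coefficients and degree at most $4HL$. Its absolute value at each label is at most $K$.

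Let $p_t$ be the vector formed by the $4HL+1$ coefficients of $Q_t$ and the three numbers $t$, $t^2$, $-A^t$. By (1) we may pad it with zeros to a point of $Z^n$. Put
$$X=\operatorname{conv}\{p_1,\dots,p_T\}.$$
Let $f$ be the coordinate function with $f(p_t)=-A^t$, and let
$$g_i(x)=\max\Bigl\{\sum_t\theta_tg_{it}:\ \theta\ge0,\ \sum_t\theta_t=1,\ \sum_t\theta_tp_t=x\Bigr\}.$$

Each $g_i$ is concave, piecewise linear and continuous on $X$. The coordinates $(t,t^2)$ make the $p_t$ distinct vertices of $X$, so $g_i(p_t)=g_{it}$. An affine function that is at least $g_{it}$ at every $p_t$ is at least $g_i$ on all of $X$.

**Lemma 2.2:** If $S$ is the current set at answer $t$, then $p_t$ is the unique optimal solution of $(P_S)$.

*Proof:* The point $p_t$ is feasible because $V_t\cap S=\emptyset$. We prove optimality with a Lagrangian.

For each label $\lambda$, let $a_\lambda$ be the linear function that evaluates the polynomial part of a point at $\lambda$ and divides by $K$. At any vertex $p_\tau$ we have $|a_\lambda(p_\tau)|\le1$, and
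$$\begin{aligned}
a_\lambda(p_\tau)&\le-1/K&&\text{if $\lambda$ is relevant to $\tau$ and } i(\lambda)\in V_\tau,\\
a_\lambda(p_\tau)&=0&&\text{if $\lambda$ is relevant to $\tau$ and } i(\lambda)\notin V_\tau,\\
a_\lambda(p_\tau)&>0&&\text{if $\lambda$ is not relevant to $\tau$.}
\end{aligned} \tag{3}$$
Let $e$ be an affine function with $e(p_\tau)=(\tau-t)^2$ for all $\tau$. It is nonnegative on $X$.

Let answer $t$ belong to the phase of $u$, and let $w_1,\dots,w_k$ be the stack of $u$ in postorder. For $j\le k$, let $\Lambda_j$ be the set of labels of $c_{w_j}$, and let $I_j$ be the set of answers given in the subtree of $w_j$. Let $\Lambda_{k+1}$ be the set of labels in $c_u$ at the time of answer $t$, and let $I_{k+1}$ be the set of earlier answers in the phase of $u$. The sets $I_1,\dots,I_{k+1}$ partition $\{1,\dots,t-1\}$.

For every $\lambda$ in one of the $\Lambda_j$ we have $i(\lambda)\in E_t$ and
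$$g_{i(\lambda)}\le a_\lambda+\varepsilon e\quad\text{on }X. \tag{4}$$
It suffices to check (4) at each $p_\tau$. If $i(\lambda)\in V_\tau$, the left side is $-1$ and the right side is at least $-1$. Otherwise $a_\lambda(p_\tau)\ge0$, while the left side is $0$ for $\tau=t$ and at most $\varepsilon$ for $\tau\ne t$.

Define
$$\Phi_j=\sum_{\lambda\in\Lambda_j}a_\lambda,\qquad \Phi=\sum_{j=1}^{k+1}\beta^{k+1-j}\Phi_j,\qquad \Psi=\Phi+\varepsilon Ce.$$
The coefficients of the $a_\lambda$ in $\Phi$ sum to at most $C$. By (4), $\Psi\ge0$ on the feasible region of $(P_S)$.

By (3), $\Psi(p_t)=0$. At every vertex, $\varepsilon Ce\le1/(2K)$ and $\Psi\le2C$.

Now let $\tau\in I_j$, and let $u'$ be the node in whose phase $\tau$ was given. The nodes $w_1,\dots,w_{j-1}$ belong to the stack of $u'$. Their labels are therefore relevant to $\tau$ and their entries lie in $E_\tau$, so $\Phi_1,\dots,\Phi_{j-1}$ vanish at $p_\tau$.

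All labels in $\Lambda_j$ are also relevant to $\tau$, and at least one has its index in $V_\tau$. For $j\le k$ this is Lemma 2.1(c). For $j=k+1$ it is the entry appended just after answer $\tau$. Hence $\Phi_j(p_\tau)\le-1/K$. Each remaining sum is at most $L$. With $d=k+1-j$ we obtain
$$\Phi(p_\tau)\le-\frac{\beta^d}{K}+L\,\frac{\beta^d-1}{\beta-1}=-\frac1K .$$
Thus $\Psi(p_\tau)\le-1/(2K)$ for all $\tau<t$.

Consider the affine function $F=f+2KA^t\Psi$. It equals $-A^t$ at $p_t$. At the other vertices,
$$F(p_\tau)\le-A^\tau-A^t\quad(\tau<t),\qquad F(p_\tau)\le-A^{t+1}+4KCA^t=-2A^t\quad(\tau>t).$$
So $p_t$ is the unique maximizer of $F$ on $X$. Every feasible $x\ne p_t$ therefore satisfies $f(x)\le F(x)<f(p_t)$. ∎

*Proof of Theorem 2.1:* Suppose first that the rule depends only on the record. By Lemma 2.2 and induction on $t$, its run on the program just constructed reproduces the $T$ answers. The run is regular and has $|V_S|\le m-s$, and (2) gives the bound.

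Now let the rule also see the current point. We use Gallai's theorem [15]: if $Z^n$ is colored with finitely many colors and $U\subseteq Z^n$ is finite, then some set $y+\mu U$, with $y\in Z^n$ and $\mu$ a positive integer, is monochromatic.

Only finitely many records consist of at most $\bar T$ answers of the above form. Color $x\in Z^n$ by the table of choices that the rule makes on these records when shown the point $x$. There are finitely many colors. Each color $\kappa$ is, on these records, a rule of size $s$ that depends only on the record. The construction gives it a hard program with a vertex set $U_\kappa\subseteq Z^n$.

Apply Gallai's theorem to $U=\bigcup_\kappa U_\kappa$, and let $\kappa$ be the color of $y+\mu U$. Transport the program for $\kappa$ by the map $x\mapsto y+\mu x$. Function values are unchanged, and every solution in the run is now a point of color $\kappa$. So the original rule makes the same choices as $\kappa$. ∎

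**Corollary 2.1:** Let $m\ge\max(4n,8)$. Every rule with $|S^0|\le m/4$ and $|v\setminus V_S|\le m/4$ needs $2^{\Omega(\sqrt n)}$ subproblems on some program. This includes the rule $S^0=\emptyset$, $v=V_S$.

*Proof:* Put $s=\lceil3m/4\rceil$, so that $\ln(8/7)\le\sigma\le\ln(4/3)$. Apply the theorem to the rule truncated to size $s$. On the resulting run, the choice of the original rule always satisfies
$$|E_S\cup v|\le n+(m-s)+m/4\le s,$$
so truncation never takes place. ∎

## III. A RULE THAT NEARLY ATTAINS THE BOUND

**Theorem 3.1:** Let $10^4n^5\le s<m$ and $1/n\le\sigma\le n$. There is a rule of size $s$, using only the sets $E_S$ and $V_S$, for which every regular run contains at most
$$1+(50\,n^3\log_2m)^{35\sqrt{n\sigma}}$$
subproblems.

The rule solves a batch of relaxations, each omitting a small pseudorandom part of the constraints. The solutions lie in $R^n$, and this limits the number of essentially different ways in which later binding sets can exclude them all. The rule exploits the limit without looking at the solutions.

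Put
$$b=\lceil\sqrt{n/\sigma}\,\rceil,\qquad r=40n^2,\qquad N=\lceil rn\log_2m\rceil,\qquad s'=se^{-1/n}.$$
Then $1\le b\le n$, $s'\ge s/3$ and $s-s'\ge s/(2n)$.

We need Warren's theorem [21]: if $p\ge\nu$, then $p$ real polynomials of degree at most $d$ in $\nu$ variables have at most $(4edp/\nu)^\nu$ sign patterns without zeros. Its use to limit the incidences between points and half-spaces follows Alon, Frankl and Rödl [1].

**Lemma 3.1:** Every $Y\subseteq M$ with $|Y|>s'$ has subsets $D_1,\dots,D_N$ with the following properties.

(a) $|D_t|\ge|Y|/(8b)$ for every $t$.

(b) Each index belongs to at most $N/(2b)$ of the sets.

(c) Let $I\subseteq Y$ with $|I|\le rn$, let $a_i$ $(i\in I)$ be affine functions on $R^n$, and let $x_1,\dots,x_N\in R^n$. If $a_i(x_t)<0$ occurs only when $i\in D_t$, then it occurs for fewer than $rN/2$ pairs $(i,t)$.

*Proof:* Put each $i\in Y$ in each $D_t$ independently, with probability $1/(4b)$.

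By Chernoff's bound, (a) fails with probability at most
$$Ne^{-|Y|/(32b)}\le s^2e^{-s/(96n)}<1/4 .$$
Here we used $m\le se^n$ and $s\ge10^4n^5$. Likewise (b) fails with probability at most $me^{-N/(12b)}<1/4$, since $N/b\ge40\log_2m$.

In (c) we may assume $|I|=rn$, by adjoining positive constant functions. We may also assume that no $a_i(x_t)$ is zero, by adding a small positive constant to each $a_i$. There are at most $m^{rn}\le2^N$ choices of $I$.

The $rnN$ quantities $a_i(x_t)$ are quadratic polynomials in the coefficients of the $a_i$ and the coordinates of the $x_t$. The number of variables is $\nu=rn(n+1)+nN$, and $nN\le\nu\le3nN$. By Warren's theorem the number of sign patterns is at most
$$(8er)^{3nN}\le2^{36n^2N}.$$
Fix a pattern with at least $rN/2$ negative entries. The probability that $i\in D_t$ for all of them is at most $4^{-rN/2}=2^{-40n^2N}$. So (c) fails with probability at most $2^{N-4n^2N}<1/4$. The three properties therefore hold together for some choice of the sets. ∎

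Fix such sets for each $Y$. They do not depend on the program.

### The Rule

Solve the subproblem $S^0=\emptyset$, and then execute the call $\mathcal R(M,\emptyset)$ described below. The symbols $x^S$, $E_S$ and $V_S$ always refer to the subproblem solved most recently. The purpose of $\mathcal R(Y,G)$ is to reach a solution satisfying all constraints in $Y\cup G$. The set $Y$ is to be thinned out, and $G$ is a small set kept in full.

**The call $\mathcal R(Y,G)$**

*Step A:* If $V_S$ misses $Y\cup G$, return.

*Step B:* If $|Y|\le s'$, choose $v=Y\cup G$, solve the resulting subproblem, and return.

*Step C:* For $t=1,\dots,N$, execute $\mathcal R(Y\setminus D_t,\ G\cup E_S)$.

*Step D:* Put $Z=\emptyset$ and perform passes of the following kind. Add $E_S\setminus G$ to $Z$, and execute $\mathcal R(Y,G\cup Z)$ while *watching* $Z$. If that call returns, return.

Watching has the following meaning. Immediately after each subproblem is solved, test whether $|E_S\cap Z|<b$ for some set $Z$ currently being watched. If so, take the outermost such $Z$. Abandon the call made while watching it, together with all calls inside that one. The Step D to which $Z$ belongs then begins a new pass.

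Consider a regular run. Two facts follow by induction from the description.

First, $E_S\subseteq Y\cup G$ throughout a call $\mathcal R(Y,G)$. Indeed, every subcall $\mathcal R(Y',G')$ begins with $E_S\subseteq Y'\cup G'\subseteq Y\cup G$, and Step B solves the subproblem $S=Y\cup G$.

Second, a call that returns leaves a solution satisfying all constraints in $Y\cup G$.

**Lemma 3.2:** Step D of a call begins at most $r$ passes.

*Proof:* Let $x_t$ be the current solution when the $t$-th call of Step C returns. Then
$$i\in Y\cup G\ \text{ and }\ g_i(x_t)<0\quad\Longrightarrow\quad i\in D_t\setminus G. \tag{5}$$

Consider the beginning of any pass after the first, before $Z$ is enlarged. Write $B=E_S$. Then
$$B\subseteq Y\cup G,\qquad |B|\le n,\qquad |B\cap Z|<b.$$
The current subproblem was solved after Step C. By Lemma 1.1, the optimal value of $(P_B)$ is smaller than every $f(x_t)$. In particular $B\ne\emptyset$.

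For $i\in B$ put $K_i=\operatorname{conv}\{x_t:g_i(x_t)\ge0\}$. By concavity, a common point of the $K_i$ would be feasible in $(P_B)$ with value at least $\min_tf(x_t)$. So there is no common point.

It follows that there are affine functions $a_i$ $(i\in B)$ such that $a_i\ge0$ on $K_i$ and $\sum_ia_i$ is a negative constant. If some $K_i$ is empty, take that $a_i=-1$ and the others zero. Otherwise, separate the compact convex set $\prod_iK_i$ strictly from the subspace $\{(x,\dots,x)\}$. This gives vectors $y_i$ with
$$\sum_iy_i=0,\qquad \sum_i\min_{z\in K_i}y_i\cdot z>0,$$
and we put $a_i(x)=y_i\cdot x-\min_{z\in K_i}y_i\cdot z$.

For each $t$, some $i\in B$ has $a_i(x_t)<0$. Any such $i$ has $g_i(x_t)<0$, and so belongs to $D_t\setminus G$ by (5). By Lemma 3.1(b), the indices in $B\cap Z$ account for fewer than $N/2$ values of $t$. Hence there are at least $N/2$ pairs $(i,t)$ with
$$a_i(x_t)<0,\qquad i\in B\setminus(G\cup Z).$$

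The sets $B\setminus(G\cup Z)$ of different passes are disjoint subsets of $Y$, since each is added to $Z$ at once. Suppose that $r$ passes began after the first. The union $I$ of their sets would have at most $rn$ elements, each with one function $a_i$. These functions would have at least $rN/2$ negative values, all at pairs with $i\in D_t$. This contradicts Lemma 3.1(c). ∎

**Lemma 3.3:** A chain of nested calls contains at most $j_0=\lceil16b\sigma\rceil$ calls issued from Step C, and at most $k_0=\lfloor n/b\rfloor+1$ calls issued from Step D.

*Proof:* A call from Step C multiplies $|Y|$ by at most $1-1/(8b)$, and a call from Step D leaves $Y$ unchanged. After $j_0$ calls from Step C,
$$|Y|\le me^{-2\sigma}=se^{-\sigma}\le s',$$
so the chain ends.

Next, a call that does not return at Step A solves a subproblem before it can reach Step D. To see this, use induction on $|Y|$. The case of Step B is clear. Otherwise take $i\in V_S\cap(Y\cup G)$. By Lemma 3.1(b), $i\notin D_t$ for some $t$. Either a subproblem is solved before the $t$-th call of Step C, or that call does not return at Step A and so solves one.

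Finally, the sets watched at any moment are pairwise disjoint. Each is disjoint from the set $G$ of its call, and that set contains all the sets watched further out. If $k_0$ sets are watched, then $k_0b>n\ge|E_S|$, so one of the tests fires as soon as a subproblem is solved. A call made under $k_0$ watches thus either returns without reaching Step D or is abandoned before reaching it. ∎

*Proof of Theorem 3.1:* Since $1/n\le\sigma\le n$, we have $b\le2\sqrt{n/\sigma}$ and
$$j_0\le33\sqrt{n\sigma}\le33n,\qquad k_0\le2\sqrt{n\sigma}\le2n.$$

A call from Step C adds at most $n$ indices to $G$. By Lemma 3.2, a call from Step D adds at most $rn$. Therefore
$$|G|\le j_0n+k_0rn\le113\,n^4\le s-s'.$$
So every subproblem solved at Step B has at most $s$ constraints. Its set $v$ meets $V_S$ because of Step A.

The choices depend only on the record. On records that arise from no regular run of this scheme, let $v$ be a single violated index. We then have a rule of size $s$.

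The tree of calls has depth at most $j_0+k_0\le35\sqrt{n\sigma}$. Each call issues at most $N+r\le50n^3\log_2m$ calls. Only leaves of this tree solve subproblems, and each solves at most one. The outermost call cannot be abandoned, and it returns only when $V_S=\emptyset$. Adding the initial subproblem gives the bound. ∎

## IV. DISCUSSION

Let $T(n,m,s)$ be the worst-case length of a regular run under the best deterministic value-based rule of size $s$. In the range of Theorem 3.1, the two theorems give
$$\frac{\sqrt{n\ln(m/s)}}{20}-2\ \le\ \log_2T(n,m,s)\ \le\ O\!\left(\sqrt{n\ln(m/s)}\,\log(n\log m)\right).$$
The square root has the same form as the exponent in the bounds for randomized pivoting [16,17,19], with $s$ in place of $n$ inside the logarithm. Here it governs deterministic rules, from both sides.

Suppose $m\le2^n$. By Theorem 2.1, a rule can finish in a number of subproblems polynomial in $n$ only if
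$$s\ge\bigl(1-O(n^{-1}\log^2n)\bigr)m,$$
which is hardly a reduction. With randomization, $O(n^2)$ additions per step suffice. A few random bits will not close this gap. A rule of size $s$ that uses $k$ random bits in all coincides with some deterministic rule with probability at least $2^{-k}$. Its expected number of subproblems is thus at least $2^{\sqrt{n\sigma}/20-k-2}$ on some program.

Deletion is essential to Corollary 2.1. If all violated constraints are added, none is deleted, and ties are broken lexicographically, then each step adds a member of an optimal basis, and $n+1$ subproblems suffice [8]. Deleting the slack constraints leaves the current solution unchanged, yet it can raise this number to $2^{\Omega(\sqrt n)}$.

The lower bound uses the retention of $E_S$ in Step 2 and the restriction on what a rule sees. It says nothing about methods that delete binding constraints, compute with earlier solutions, or inspect the functions in other ways. The hard programs are piecewise linear, but are described by as many points as there are steps in the run. The theorem is therefore not a lower bound for explicitly given linear programs.

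The upper bound counts subproblems only. We have not given an efficient deterministic construction of the sets in Lemma 3.1. The factor $\log(n\log m)$ between the two exponents remains, and we have no matching upper bound for $s<10^4n^5$.
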